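# A Corridor Approach to Off-Policy Policy Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient critic of Tosatto et al. (2022) estimates the policy gradient from off-policy transitions without reweighting states. Its error bound requires Kolter's non-expansion condition, and its unbiasedness requires an invertible temporal-difference matrix. Both requirements can fail even with good coverage and perfect features. In this paper, we remove them when the data follow the behavior policy's stationary or discounted distribution and the features approximate the values of all stationary policies. Our estimator bootstraps on the behavior's own actions and clips the bootstrapped value to a slowly moving interval, which we call a *corridor*. It runs in polynomial time on one-step transitions and does not know the behavior policy. Up to logarithms, its error is linear in the root-mean-square misspecification and decays as $n^{-1/2}$ in the sample size. We also prove that if realizability holds only for a restricted policy class, every estimator may need exponentially many samples.

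## 1. Introduction

Estimating the gradient of one policy from the experience of another is a basic step in data-efficient reinforcement learning. Tosatto et al. (2022) learn the gradient of the action-value function by temporal differences (TD). With linear features, their Theorem 1 bounds the error of this *gradient critic* under the non-expansion condition of Kolter (2011). Their Theorem 2 shows that the critic is exact if the values of all parameterized policies are realizable and the off-policy TD matrix is invertible. Neither condition on the TD matrix follows from coverage.

One alternative is to assume more structure. Ni et al. (2022) obtain statistically optimal gradient estimates under Bellman completeness. Kallus and Uehara (2020) and, for values, van der Laan and Kallus (2026) use estimated density ratios. Without such structure, the sharp analyses of least-squares TD depend on the inverse of the TD matrix (Perdomo et al., 2022; Amortila et al., 2023; 2026).

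Another alternative is to exploit linearity of the values of *all* policies. Together with coverage, this is not enough for arbitrary data (Foster et al., 2022). It is enough in finite-horizon problems with complete trajectories. Building on the state skipping of Weisz et al. (2023), Tkachuk et al. (2024) prove this for optimization, and Tkachuk et al. (2025) prove it for evaluation with a known behavior policy. Zheng (2026) gives an efficient optimization algorithm that tolerates uniform misspecification. These offline results assume coverage of all policies and regress on multi-step returns, working backward from the last layer.

In this work, we treat the discounted setting of the gradient critic, where there is no last layer. We need only one-step transitions, coverage of the target policy, and mean-square approximation of the values of stationary policies. As in Zheng (2026), the analysis compares each estimate with the value of a *witness* policy. The new ingredient is a rate-limited update that keeps a stationary witness valid even though changing it at one state alters its value everywhere. To our knowledge, the result is the first polynomial-time, polynomial-sample guarantee for discounted off-policy gradient estimation with linear features that needs no Bellman completeness, density-ratio model, or condition on the TD matrix.[^1]

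[^1]: The preprint *Safe to Switch* (2026) studies value estimation under target coverage, using realizability of policies that switch between target and behavior. We have seen only an excerpt, which includes a discounted example. We claim no priority for target-only coverage in value estimation.

## 2. The Issue of the Off-Policy Fixed Point

Consider a finite Markov decision process (MDP) with transition kernel $p$, mean reward $r$, known start distribution $\mu_0$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Policies are stationary and may be randomized. For a policy $\nu$ and a state-action function $f$, write

$$(\nu f)(s)=\sum_a\nu(a|s)f(s,a),\qquad (P_\nu f)(s,a)=\sum_{s'}p(s'|s,a)(\nu f)(s').$$

Then $Q^\nu=(\mathrm{Id}-\gamma P_\nu)^{-1}r$. We view state functions as state-action functions that ignore the action. Inequalities between functions are pointwise.

The target policy $\pi=\pi_\theta$ is positive and differentiable in $\theta\in\mathbb R^{n_p}$. Its scores $g_i=\partial_i\log\pi_\theta$ satisfy $|g_i|\le b$ for some $b>0$. We estimate $\Gamma_i=\partial_iQ^{\pi_\theta}$ and $\partial_iJ$, where $J=(1-\gamma)\mathbb E_{\mu_0}[\pi Q^\pi]$.

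**Data.** A transition is a tuple $(X,R,X')$. The pair $X=(S,A)$ has a fully supported law $\zeta(s,a)=\mu_\beta(s)\beta(a|s)$. The environment draws $R$ and $S'$, possibly dependently, with $|R|\le1$. The pair $X'=(S',A')$ includes the logged action $A'\sim\beta(\cdot|S')$. We assume that the law $\zeta'$ of $X'$ satisfies

$$\gamma\zeta'\le\zeta.\tag{1}$$

This holds for the stationary distribution of $\beta$, where $\zeta'=\zeta$. It also holds for its discounted distribution, where $\zeta=(1-\gamma)\mu_0\beta+\gamma\zeta'$. It involves neither the features nor the target.

**Coverage.** Let $\zeta_\pi$ be a stationary state-action distribution of $\pi$, and let $\zeta_\gamma$ be its normalized discounted distribution from $\mu_0$. Define

$$\kappa^2=\frac{\max(\zeta_\pi/\zeta)}{\min(\zeta_\pi/\zeta)},\qquad \kappa_0^2=\max\frac{\zeta_\gamma}{\zeta},\qquad C^2=\max_s\sum_a\frac{\pi(a|s)^2}{\beta(a|s)}.$$

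All three are at least one, and $\kappa$ is the coefficient of Tosatto et al. Moreover, $C\le\kappa$: with $w=\zeta_\pi/\zeta$, we have $\pi/\beta=w/(\beta w)\le\kappa^2$.

**Features.** Let $\phi(s,a)\in\mathbb R^d$ have invertible second moment $\Sigma=\mathbb E_\zeta[\phi\phi^\top]$. Let $\mathcal F$ be the span of the features and $\Pi$ the orthogonal projection onto it in the norm $\|f\|_\zeta=(\mathbb E_\zeta f^2)^{1/2}$. Set

$$\varepsilon=\sup_\nu\|Q^\nu-\Pi Q^\nu\|_\zeta,\qquad L=\max_{s,a}\|\phi(s,a)\|_{\Sigma^{-1}}.$$

**Instability.** The TD matrix is $\mathbf A_\pi=\mathbb E_\zeta[\phi(\phi-\gamma P_\pi\phi)^\top]$. Take one state, two actions with features $1$ and $2$, discount $8/9$, and constant reward $r_0$. Let $\beta$ choose the second action with probability $1/5$, and let $\pi_\theta$ choose it with probability $q=1/(1+e^{-\theta})$. Then $\varepsilon\le9|r_0|$, the true gradient is zero, and $\mathbf A_\pi=\frac{16}{15}(\frac12-q)$. The TD gradient critic with shared features is the derivative of the TD value critic, so it equals

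$$\frac{9r_0\,q(1-q)}{8(\frac12-q)^2}\,\phi .$$

As $q\to\frac12$, we have $\kappa\to2$, yet this critic diverges for every $r_0\ne0$. At $q=\frac12$ and $r_0=0$, realizability is exact but the fixed point is not unique. A different estimator is therefore needed.

**Truncation.** Cutting the horizon does not preserve realizability. Take the deterministic cycle $1\to2\to3\to1$, with reward $a\in\{0,1\}$ at state $3$ and zero elsewhere. Every $Q^\nu$ lies in the span of $r$ and the state function $(\gamma^2,\gamma,\gamma^3)$. The two-step value of always choosing $a=1$ is $r+(0,\gamma,0)$, which lies outside that span. The finite-horizon results above thus do not transfer by truncation.

## 3. Policy Evaluation Using a Corridor

In this section, we evaluate a fixed policy $\nu$. A *corridor* $I$ assigns a closed bounded interval $I(s)$ to each state. Let $(\operatorname{clip}_If)(s,a)$ be the point of $I(s)$ nearest to $f(s,a)$, and define

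$$\mathcal T_If=\Pi\big(r+\gamma P_\beta\operatorname{clip}_If\big).\tag{2}$$

This operator bootstraps under $\beta$, so (1) makes it a contraction, as in the optimal stopping analysis of Tsitsiklis and Van Roy (1999). A very wide corridor leads to evaluation of $\beta$. A narrow corridor around $\nu Q^\nu$ leads to evaluation of $\nu$. We will pass from the first to the second while staying close to values of actual policies, since these are the functions our features approximate.

### 3.1 The Witness Policy

Let $W_If=\operatorname{median}(f,\nu f,\operatorname{clip}_If)$. This map is used only in the analysis.

**Lemma 1 (Witness Policy).** *The equation $Q=r+\gamma P_\beta W_IQ$ has a unique solution $Q_I$, with the following properties.*

1. *$Q_I$ is the action-value function of a stationary policy. In particular, $|Q_I|\le H$.*
2. *If corresponding endpoints of $I$ and $I'$ differ by at most $z$ everywhere, then $\|Q_I-Q_{I'}\|_\infty\le\gamma z$.*
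3. *Pointwise,*

$$|\operatorname{clip}_IQ_I-W_IQ_I|\le\operatorname{dist}(\nu Q_I,I),\qquad |W_IQ_I-\nu Q_I|\le\operatorname{length}(I)+\operatorname{dist}(\nu Q_I,I).$$

*Proof.* A median changes by at most the largest change in its arguments, and clipping is a median with the two endpoints. The equation therefore defines a $\gamma$-contraction in the supremum norm. For the same reason, $x=\|Q_I-Q_{I'}\|_\infty$ satisfies $x\le\gamma\max(x,z)$, which gives part 2.

The median lies between its first two arguments. Hence $W_IQ_I=(1-\lambda)Q_I+\lambda\,\nu Q_I$ for some $\lambda(s,a)\in[0,1]$. Define the policy

$$\tilde\nu(a|s)=\beta(a|s)(1-\lambda(s,a))+\nu(a|s)(\beta\lambda)(s).$$

Then $\beta W_IQ_I=\tilde\nu Q_I$, so $Q_I=Q^{\tilde\nu}$.

For part 3, fix $(s,a)$ and write $q=Q_I$, $y=\nu Q_I$, and $c=\operatorname{clip}_IQ_I$. The median is the point of the segment between $q$ and $y$ nearest to $c$. Let $y'$ be the point of $I(s)$ nearest to $y$. Since $c$ lies between $q$ and $y'$, its distance to that segment is at most $|y-y'|$. The median also lies between $c$ and $y$, and $|c-y|\le\operatorname{length}(I)+|y-y'|$. ∎

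### 3.2 Moving the Corridor

The algorithm has two versions. The *exact version* uses (2) and sets $\hat\Sigma_0=\Sigma$.

The *sampled version* splits $n=(K+1)m$ independent transitions into equal batches $0,\dots,K$. Batch $0$ gives the empirical second moment $\hat\Sigma_0$. At stage $k$, the function $\mathcal T_If$ is computed by least-squares regression of $R+\gamma(\operatorname{clip}_If)(X')$ on $\phi(X)$ over batch $k$. If a design matrix is singular, the algorithm returns zero.

> **Algorithm 1: Corridor TD**
>
> **Input:** policy $\nu$, number of stages $K$, radius $\delta$.
>
> Set $u=\sqrt2\,\|\phi\|_{\hat\Sigma_0^{-1}}$, $v_1=0$, and $h_1=H$. For $k=1,\dots,K$:
>
> 1. Let $I_k(s)$ have center $v_k(s)$ and half-width $\delta(\nu u)(s)+h_k$.
> 2. Obtain $\hat Q_k$ by applying $\mathcal T_{I_k}$ to the zero function $2K$ times.
> 3. Let $v_{k+1}(s)$ be the point of $[v_k(s)-h_k,\,v_k(s)+h_k]$ nearest to $(\nu\hat Q_k)(s)$.
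> 4. Set $h_{k+1}=\frac{2\gamma}{1+\gamma}h_k$.
>
> **Output:** $\hat Q^\nu=\hat Q_K$.

The centers are evaluated at sampled states by replaying step 3 from the stored weights. The state space is never enumerated.

Write $Q_k=Q_{I_k}$, $M_0=0$, and $M_k=\max_{j\le k}|Q_j-\Pi Q_j|$. By Lemma 1, $\|M_k\|_\zeta\le\sqrt k\,\varepsilon$. The analysis alternates between two statements:

$$\mathsf{Track}_k:\ \operatorname{dist}(\nu Q_k,I_k)\le\nu M_{k-1},\qquad\qquad \mathsf{Fit}_k:\ \|\hat Q_k-\Pi Q_k\|_\zeta\le\delta.$$

The right side of $\mathsf{Track}_k$ contains no earlier estimation error. The corridor's width absorbs these errors, which prevents them from multiplying across stages.

**Lemma 2 (Tracking).** *Suppose that*

$$|f|\le u\,\|f\|_\zeta\quad\text{for all }f\in\mathcal F.\tag{3}$$

*Then $\mathsf{Track}_1$ holds, and $\mathsf{Track}_k$ and $\mathsf{Fit}_k$ together imply $\mathsf{Track}_{k+1}$. Moreover, $\mathsf{Track}_K$ and $\mathsf{Fit}_K$ imply*

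$$|\hat Q^\nu-Q^\nu|\le(\mathrm{Id}-\gamma P_\nu)^{-1}\mathcal E,\qquad \mathcal E=2\delta u+2h_K+M_K.\tag{4}$$

*Proof.* Since $|Q_1|\le H=h_1$, the statement $\mathsf{Track}_1$ holds.

Assume $\mathsf{Track}_k$ and $\mathsf{Fit}_k$. Fix a state, and let $y=\nu Q_k$ and $z=\nu(\delta u+M_k)$. By $\mathsf{Fit}_k$ and (3), the estimate $\nu\hat Q_k$ belongs to $[y-z,y+z]$. By $\mathsf{Track}_k$, this interval meets $[v_k-h_k,v_k+h_k]$. The point $v_{k+1}$ lies between $\nu\hat Q_k$ and any point of the intersection. Hence $|v_{k+1}-y|\le z$.

Each endpoint of the corridor moves by at most $h_k+(h_k-h_{k+1})$. Lemma 1 gives

$$\|Q_{k+1}-Q_k\|_\infty\le\gamma(2h_k-h_{k+1})=h_{k+1}.$$

Thus $|\nu Q_{k+1}-v_{k+1}|\le\delta\,\nu u+h_{k+1}+\nu M_k$, which is $\mathsf{Track}_{k+1}$.

Finally, $\mathsf{Track}_K$ and Lemma 1 give $|W_{I_K}Q_K-\nu Q_K|\le\nu\mathcal E$. Since $P_\beta(\nu f)=P_\nu f$,

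$$(\mathrm{Id}-\gamma P_\nu)(Q_K-Q^\nu)=\gamma P_\beta(W_{I_K}Q_K-\nu Q_K).$$

Therefore $|Q_K-Q^\nu|\le\sum_{t\ge1}(\gamma P_\nu)^t\mathcal E$. Adding $|\hat Q_K-Q_K|\le\delta u+M_K\le\mathcal E$ proves (4). ∎

## 4. Building the Gradient Critic

Algorithm 1 is not smooth in the policy, so we differentiate by interpolation. For a coordinate $i$, define

$$\nu_t=\pi\cdot(1+tg_i),\qquad \tau=\frac1{b\sqrt H}.$$

Since $\sum_a\pi(a|s)g_i(s,a)=0$, each real $t$ with $|t|\le\tau/2$ gives a policy satisfying $\nu_t\le\frac32\pi$. The curve $\nu_t$ has the same tangent at zero as $\pi_\theta$ has in coordinate $i$. Hence $\frac{d}{dt}Q^{\nu_t}|_{t=0}=\Gamma_i$.

For odd $N$, let $x_0>\dots>x_N$ be the extrema on $[-1,1]$ of the Chebyshev polynomial $T_N$. Set $t_j=\tau x_j/2$. Let $c_j$ be the derivative at zero of the $j$th Lagrange basis polynomial for the nodes $t_j$. Our estimators are

$$\hat\Gamma_i=\sum_{j=0}^Nc_j\hat Q^{\nu_{t_j}},\qquad \widehat{\partial_iJ}=(1-\gamma)\sum_{j=0}^Nc_j\,\mathbb E_{\mu_0}\big[\nu_{t_j}\hat Q^{\nu_{t_j}}\big].\tag{5}$$

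All calls of Algorithm 1 share the same batches. The gradient critic is again linear in the value features, and computing it takes $2K^2(N+1)n_p$ linear regressions.

The following fact is classical Chebyshev interpolation (see Trefethen, 2013). Appendix A.1 includes a proof.

**Lemma 3 (Stable Differentiation).** *We have $\sum_j|c_j|=2bN\sqrt H$. If $F$ is analytic near the complex disc $|t|\le\tau$ and bounded by $B$ on it, then*

$$\Big|F'(0)-\sum_jc_jF(t_j)\Big|\le2bN\sqrt H\,B\,2^{-N}.$$

## 5. Stable Estimation Under Approximate Realizability

Fix a tolerance $\alpha\in(0,\frac12]$ with $\alpha\ge\varepsilon$, and a failure probability $p_0\in(0,1)$. Let $N$ be the smallest odd integer at least $\log_2(1/\alpha)$, and set

$$K=1+\Big\lceil2H\log\frac H\alpha\Big\rceil,\qquad \Lambda=\log\frac{12\,d\,n_pNK}{p_0},\qquad \Delta=C\sqrt K\,\alpha+\eta,\qquad\delta=80H\Delta.$$

In the exact version, $\eta=0$. In the sampled version, we require $m\ge108H^2L^2\Lambda$ and set

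$$\eta=H\left(\sqrt{\frac{d\Lambda}m}+\frac{L^2\Lambda}m\right).$$

Upper bounds on $C$ and $L$ may replace them throughout. The next two statements hold surely in the exact version and with probability at least $1-p_0$ in the sampled version.

**Lemma 4 (Accuracy of One Stage).** *Under (1), the function $u$ satisfies (3) and $\|u\|_\zeta\le2\sqrt d$. In every call made by (5), and at every stage $k$, $\mathsf{Track}_k$ implies $\mathsf{Fit}_k$.*

**Theorem 1 (Error Without Stability Conditions).** *Under (1), with the parameters above, every coordinate $i$ satisfies*

$$\|\hat\Gamma_i-\Gamma_i\|_\zeta\le1300\,\kappa\,bN\sqrt d\,H^{5/2}\Delta,$$

$$|\widehat{\partial_iJ}-\partial_iJ|\le1300\,\kappa_0\,bN\sqrt d\,H^{3/2}\Delta.$$

The proofs are in Appendices A.2 and A.3. With $\alpha=\max(\varepsilon,1/n)$, the first bound is

$$\tilde O\!\left(\kappa b\Big(C\sqrt d\,H^3\varepsilon+\frac{dH^4}{\sqrt n}\Big)\right)$$

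plus terms of order $1/n$ up to logarithms. The second bound needs only one-sided coverage of the target's discounted distribution. Neither involves $\mathbf A_\pi$, the number of states, or the norm of the value weights.

**Remark.** Under Kolter's condition and with exact expectations, Theorem 1 of Tosatto et al. bounds the error of the full vector by

$$(1+\gamma\kappa)H\varepsilon_\Gamma+\gamma n_pb\kappa(1+\gamma\kappa)^2H^2\varepsilon_Q,$$

where $\varepsilon_Q$ and $\varepsilon_\Gamma$ are the projection errors of $Q^\pi$ and its gradient. Our theorem removes Kolter's condition and the term $\varepsilon_\Gamma$, and it covers finite samples. For the full vector, $n_p$ becomes $\sqrt{n_p}$ and $\kappa^3$ becomes $\kappa C\le\kappa^2$. In exchange, we assume (1), use $\varepsilon$ in place of $\varepsilon_Q$, and pay a factor $\tilde O(\sqrt d\,H)$.

### 5.1 Perfect Features

If $\varepsilon=0$ and $\kappa<\infty$, the exact version converges to the true gradient as $\alpha\to0$, at a cost polynomial in $\log(1/\alpha)$. This holds even when $\mathbf A_\pi$ is singular.

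Suppose the class $\{\pi_\theta\}$ is dense among policies, as tabular softmax is. By continuity, $\varepsilon=0$ is then exactly the realizability hypothesis of Theorem 2 of Tosatto et al. For such classes and data satisfying (1), our estimator makes their invertibility hypothesis unnecessary.

For a restricted class, their realizability hypothesis is weaker than ours. The next theorem shows that it cannot support a guarantee like Theorem 1 for any estimator.

**Theorem 2 (Restricted Realizability Is Not Enough).** *There is a universal $c>0$ with the following property. For every integer $H\ge4$, there is a finite family of two-action MDPs with $\gamma=1-1/H$. They share four features, a behavior policy, its stationary distribution $\zeta$, and a one-parameter policy class. Moreover:*

1. *In every member, $Q^{\pi_\theta}\in\mathcal F$ for all $\theta$.*
2. *At $\theta=0$, we have $b=\frac12$, $\kappa\le6$, and $L\le H^2/c$.*
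3. *For every estimator using $n\le2^{H-2}$ independent transitions, some member has $\|\hat\Gamma-\Gamma\|_\zeta\ge c/H^2$ at $\theta=0$ with probability at least $\frac14$.*

The proof, in Appendix A.4, adapts the aggregation and state-hiding techniques of Foster et al. (2022) and Jia et al. (2024) to gradients and stationary data.

## 6. Conclusion and Future Work

Under approximate all-policy realizability, a gradient critic can be learned efficiently from one-step behavior transitions with no condition on the off-policy TD matrix. Realizability over an arbitrary parametric class does not suffice. The method needs an upper bound on the misspecification, and we do not claim that its powers of $H$ and $d$ are optimal. Adapting to unknown misspecification, sharpening these powers, and testing corridors empirically remain open.

## A. Supplement to the Analysis

We prove Lemma 3, Lemma 4, Theorem 1, and Theorem 2 in that order.

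### A.1 Stable Differentiation

*Proof of Lemma 3.* Let $\omega(t)=\prod_j(t-t_j)$. Since $N$ is odd, the nodes are nonzero and $\omega$ is even. Differentiating $\omega(t)/((t-t_j)\omega'(t_j))$ at zero gives

$$c_j=-\frac{\omega(0)}{t_j^2\,\omega'(t_j)}.$$

These weights alternate in sign, as do the values $T_N(x_j)=(-1)^j$. The rule is exact for polynomials of degree at most $N$, so

$$\sum_j|c_j|=\Big|\sum_jc_jT_N(2t_j/\tau)\Big|=\frac2\tau|T_N'(0)|=\frac{2N}\tau.$$

By Cauchy's estimate, the $k$th Taylor coefficient of $F$ has modulus at most $B\tau^{-k}$. The remainder after degree $N$ is therefore at most $B2^{-N}$ at every node. Multiplying by $\sum_j|c_j|$ gives the claim. ∎

### A.2 Accuracy of One Stage

We use two Bernstein inequalities for an average $\mathbb E_m$ of $m$ independent copies.

- If $Y$ is a $d\times d$ matrix with $0\preceq Y\preceq L^2\mathrm{Id}$ and $\mathbb EY\preceq\mathrm{Id}$, then for $0<x\le1$,
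$$\Pr(\|\mathbb E_mY-\mathbb EY\|>x)\le2d\,e^{-mx^2/(3L^2)}.$$
This follows from Tropp (2012, Theorem 1.4), using $\mathbb EY^2\preceq L^2\mathrm{Id}$.
- If a random vector satisfies $\|\xi\|\le B$, then with probability at least $1-2e^{-\Lambda}$,
$$\|\mathbb E_m\xi-\mathbb E\xi\|\le\frac{2B\Lambda}m+\sqrt{\frac{2\Lambda\,\mathbb E\|\xi\|^2}m}$$
(Smale and Zhou, 2007, Lemma 2).

*Proof of Lemma 4.* We treat the sampled version. The exact version follows by replacing averages with expectations, so that all deviations vanish. Let $\psi=\Sigma^{-1/2}\phi$. Then $\mathbb E_\zeta\|\psi\|^2=d$ and $\|\psi\|\le L$, so $L\ge1$.

**Contraction.** Set $x=1/(6H)$. In every batch, apply the matrix inequality to $\psi(X)\psi(X)^\top$ and to $\gamma\psi(X')\psi(X')^\top$. The second matrix has expectation at most $\mathrm{Id}$ by (1). All deviations are at most $x$, except with probability $4d(K+1)e^{-\Lambda}\le8dKe^{-\Lambda}$.

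On this event, batch $0$ gives $\|\psi\|\le u\le2\|\psi\|$, which proves both claims about $u$. In any batch, write $\|f\|_m^2=\mathbb E_mf(X)^2$. For $f\in\mathcal F$,

$$\tfrac56\|f\|_\zeta^2\le\|f\|_m^2\le\tfrac76\|f\|_\zeta^2.\tag{6}$$

Least squares is an orthogonal projection on the sample, and clipping is 1-Lipschitz. Hence, for any corridor and any $f,f'\in\mathcal F$,

$$\|\mathcal T_If-\mathcal T_If'\|_m^2\le\gamma^2\,\mathbb E_m(f-f')(X')^2\le\gamma\frac{1+x}{1-x}\|f-f'\|_m^2.$$

The last factor is at most $\gamma(1+3x)\le1-\frac1{2H}$. Thus $\mathcal T_I$ contracts $\|\cdot\|_m$ by a factor $1-\frac1{4H}$.

**Residual at the witness.** Fix a call and a stage $k$, and condition on batches $0,\dots,k-1$. They determine $I_k$, $Q_k$, $M_{k-1}$, and whether $\mathsf{Track}_k$ holds. Suppose it holds. Write

$$f=\Pi Q_k,\qquad W=W_{I_k}Q_k,\qquad D=\operatorname{clip}_{I_k}Q_k-W.$$

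Lemma 1 gives $|D|\le\nu M_{k-1}$. Since $\nu\le\frac32\pi$, Cauchy–Schwarz gives

$$\|D\|_\zeta\le\tfrac32C\|M_{k-1}\|_\zeta\le\tfrac32C\sqrt K\alpha.$$

Decompose $Z=R+\gamma(\operatorname{clip}_{I_k}f)(X')-f(X)$ as $Z_1+Z_2$, where

$$Z_1=R+\gamma W(X')-Q_k(X),$$

$$Z_2=\gamma(\operatorname{clip}_{I_k}f-\operatorname{clip}_{I_k}Q_k+D)(X')+(Q_k-f)(X).$$

The witness equation gives $\mathbb E[Z_1|X]=0$. Since $|R+\gamma W|\le H$, we also have $\mathbb E[Z_1^2|X]\le H^2$ and $|Z_1|\le2H$. By (1),

$$z:=(\mathbb EZ_2^2)^{1/2}\le2\varepsilon+\|D\|_\zeta\le\tfrac72C\sqrt K\alpha.$$

Every witness satisfies $|\Pi Q_j|\le L\|Q_j\|_\zeta\le LH$, so $M_k\le2LH$. It follows that $|Z_2|\le6LH$. The vector $\xi=\psi(X)Z$ therefore satisfies

$$\|\xi\|\le8L^2H,\qquad\|\mathbb E\xi\|\le z,\qquad(\mathbb E\|\xi\|^2)^{1/2}\le H\sqrt d+Lz.$$

Since $L\sqrt{2\Lambda/m}\le1$, the vector inequality gives $\|\mathbb E_m\xi\|\le2z+16\eta$, except with conditional probability $2e^{-\Lambda}$.

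There are at most $2n_pNK$ pairs of a call and a stage. The total failure probability is at most $(8dK+4n_pNK)e^{-\Lambda}\le p_0$.

**Combining the bounds.** On the good event, the normal equations give $\|\mathcal T_{I_k}f-f\|_m\le\sqrt{6/5}\,\|\mathbb E_m\xi\|$. Iterating the contraction from zero yields

$$\|\hat Q_k-f\|_m\le\Big(1-\frac1{4H}\Big)^{2K}\|f\|_m+4H\|\mathcal T_{I_k}f-f\|_m.$$

The power is at most $\alpha/H$, and $\|f\|_\zeta\le H$. By (6),

$$\|\hat Q_k-f\|_\zeta\le2\alpha+5H(2z+16\eta)\le37HC\sqrt K\alpha+80H\eta\le\delta.$$

This is $\mathsf{Fit}_k$. ∎

### A.3 Error of the Gradient Critic

*Proof of Theorem 1.* On the event of Lemma 4, induction with Lemma 2 gives $\mathsf{Track}_k$ and $\mathsf{Fit}_k$ at all stages of all calls. Thus (4) holds in each call. Since $\frac{2\gamma}{1+\gamma}\le1-\frac1{2H}$, we have $h_K\le\alpha$, and so

$$\|\mathcal E\|_\zeta\le4\delta\sqrt d+2\alpha+\sqrt K\alpha\le323H\sqrt d\,\Delta.\tag{7}$$

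**Perturbed policies.** The score has mean zero under $\pi$. For complex $t$ and $f$, Cauchy–Schwarz therefore gives

$$|\nu_tf|^2\le\big(\pi|1+tg_i|^2\big)\big(\pi|f|^2\big)\le(1+|t|^2b^2)\,\pi|f|^2.\tag{8}$$

By Jensen's inequality, $|P_{\nu_t}f|^2\le(1+|t|^2b^2)P_\pi|f|^2$ as well. For $|t|\le\tau$, the operator $\gamma P_{\nu_t}$ consequently has norm at most

$$\gamma\sqrt{1+1/H}\le1-\frac1{2H},$$

both in the supremum norm and in $L^2(\zeta_\pi)$. Hence $(\mathrm{Id}-\gamma P_{\nu_t})^{-1}$ has norm at most $2H$ in these two norms, and at most $2\kappa H$ in $\|\cdot\|_\zeta$. In particular, $Q^{\nu_t}$ is analytic near the disc and bounded by $2H$ on it.

**Gradient critic.** By (4) and (7), each value critic in (5) has $\zeta$-norm error at most $646\kappa H^2\sqrt d\,\Delta$. Apply Lemma 3 at each state-action pair and use $2^{-N}\le\alpha$:

$$\|\hat\Gamma_i-\Gamma_i\|_\zeta\le2bN\sqrt H\big(646\kappa H^2\sqrt d\,\Delta+2H\alpha\big).$$

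Since $\alpha\le\Delta$, the first bound follows.

**Policy gradient.** Let $\nu=\nu_{t_j}$ and $\varrho=1+\frac1{4H}$. Iterating (8) gives $(\nu P_\nu^k\mathcal E)^2\le\varrho^{k+1}\pi P_\pi^k(\mathcal E^2)$. By (4) and Cauchy–Schwarz,

$$(1-\gamma)\mathbb E_{\mu_0}\big[\nu|\hat Q^\nu-Q^\nu|\big]\le\Big((1-\gamma)\sum_{k\ge0}\gamma^k\varrho^{k+1}\Big)^{1/2}\|\mathcal E\|_{\zeta_\gamma}\le2\kappa_0\|\mathcal E\|_\zeta.$$

The last step uses $\varrho\le\frac54$ and $1-\gamma\varrho\ge\frac3{4H}$.

The analytic function $F(t)=(1-\gamma)\mathbb E_{\mu_0}[\nu_tQ^{\nu_t}]$ is bounded by $3$ on the disc, and $F'(0)=\partial_iJ$. Lemma 3 and (7) give

$$|\widehat{\partial_iJ}-\partial_iJ|\le2bN\sqrt H\big(646\kappa_0H\sqrt d\,\Delta+3\alpha\big),$$

which proves the second bound. ∎

### A.4 Lower Bound for Restricted Policy Classes

*Proof of Theorem 2.* We construct two MDPs with opposite gradients and then hide the state variable that distinguishes them. Below, $c_1$ and $c_2$ are positive universal constants.

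**Dynamics.** The states are a hub $\star$ and pairs $(y,z)\in\{0,\dots,H-1\}\times\{0,1\}$. From $(y,z)$, action $a\in\{0,1\}$ has three possible outcomes:

- a *reset* to $\star$, with probability $1-\gamma$;
- a *pause* at $(y,z)$, with probability $\gamma/2$;
- a *move* to $(y,a)$, with probability $\gamma/2$.

At the hub, action $0$ stays. Action $1$ draws $y$ with probability proportional to $2^{-y}$ and, independently, $z\sim\mathrm{Bernoulli}(1/3)$.

Off the hub, $\beta$ and $\pi_\theta$ choose action $1$ with probabilities $1/3$ and $3/4$, respectively. At the hub, these probabilities are $1/2$ and $1/(1+e^{-\theta})$. Thus $b=\frac12$ at $\theta=0$.

The stationary distributions of $\beta$ and $\pi_0$ both give the hub mass $2/(H+2)$, and they have the same law of $y$. Given $y$, the probability of $z=1$ is $1/3$ under $\beta$ and lies in $[1/3,3/4]$ under $\pi_0$. Hence $(3/8)^2\le\zeta_\pi/\zeta\le(9/4)^2$, and $\kappa\le6$.

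Call $\ell=y+z$ the *level*. Under $\zeta$, the two states at each level $1,\dots,H-1$ are equally likely. Level $H$ has mass at most $2^{-H}$.

**Rewards.** Form a merged MDP on the levels and the hub by averaging transitions within each level under $\zeta$. Give it reward $\bar r=\mathbf 1\{\ell=H\}/(8H)$. Let $\bar Q\in[0,\frac18]$ be the action-value function of $\pi_0$ in it.

View $\bar Q$ as a function on the original MDP, and set $\tilde r=\bar Q-\gamma P_{\pi_0}\bar Q$. Then $|\tilde r|\le\frac18$, $\tilde r$ vanishes at the hub, and the merged Bellman equation gives

$$\mathbb E_\zeta[\tilde r\mid\ell,a]=\bar r(\ell).\tag{9}$$

For a sign $\sigma\in\{\pm1\}$, let the reward be zero except on a pause. On a pause, it takes values $\pm1$ with mean $2\sigma\tilde r/\gamma\in[-1,1]$. The mean reward is then $\sigma\tilde r$, so $Q^{\pi_0}=\sigma\bar Q$.

**Size of the gradient.** Let $V(\ell)$ be the value that $\pi_0$ collects in the merged MDP before the first reset. Given no reset, an interior level increases with probability $3/16$ and decreases with probability $1/16$. Level $0$ increases with probability $3/8$. The drift is at least $1/8$, so this walk reaches level $H$ in expected time at most $8H$. Survival and discounting together contribute $\gamma^2$ per step. Jensen's inequality and $\gamma^H\ge\frac14$ give

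$$V(\ell)\ge\frac{\gamma^{16H}}{8H}\ge\frac{c_1}H.$$

Let $U\ge c_1/H$ be the mean of $\pi_0\bar Q$ on entry from the hub. The hub's value is $\gamma U/(2-\gamma)$, and so

$$\bar Q(\star,1)-\bar Q(\star,0)=\frac{2\gamma(1-\gamma)U}{2-\gamma}\ge\frac{\gamma c_1}{H^2}.$$

At $\theta=0$, the derivative of the hub's value is $\sigma/4$ times this gap times the expected discounted number of hub visits. That number is at least one.

From any pair off the hub, the time to reset is geometric, with expected discount $\gamma/(1+\gamma)$. Since $\theta$ acts only at the hub, $Q^{\pi_\theta}-Q^{\pi_0}$ off the hub equals $\gamma/(1+\gamma)$ times the change in the hub's value. In particular, it is constant there, and $\Gamma=\sigma G$ off the hub for a number $G\ge c_2/H^2$.

**Features.** Take the constant function, $\bar Q$, and the indicators of the two hub pairs. By the preceding paragraph, they realize $Q^{\pi_\theta}$ for all $\theta$ and both signs. The Bellman equation for $V$ at level $0$ gives

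$$\bar Q(\ell{=}0,1)-\bar Q(\ell{=}0,0)=\frac{\gamma^2}2\big(V(1)-V(0)\big)=\frac43(1-\gamma^2)V(0)\ge\frac{c_1}{H^2}.$$

Conditional on being off the hub, each of these two pairs has mass at least $1/9$. The conditional variance $v$ of $\bar Q$ is therefore at least $c_1^2/(18H^4)$, so $\Sigma$ is invertible. Orthogonalizing the features shows that $\|\phi\|_{\Sigma^{-1}}^2$ equals $H+2$ at the hub and is at most $2(1+1/v)$ elsewhere. Hence $L=O(H^2)$.

**Indistinguishability.** Replace every state off the hub by $B=4^H$ copies, with each transition landing on a fresh uniform copy. Within each level, name the copies by an arbitrary bijection onto a fixed set of names for that level. The family consists of both signs and all such bijections. The features, policies, and $\zeta$ are common to the family, and all the properties above are preserved.

Fix a sign and draw the bijections uniformly. The sample contains at most $2n$ states off the hub. Conditional on the underlying transitions and rewards, their copies are distinct except with probability $2n^2/B$. When they are distinct, their names are uniform distinct names from the corresponding levels, whatever the values of $z$. The data are thus within total variation $2n^2/B$ of a sign-independent randomization of the tuples $(\ell,A,R,\ell',A')$, where the hub counts as its own level.

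By (9), the reward on a pause is a fair sign given $(\ell,A)$, unless $\ell=H$. All other outcomes have zero reward and do not depend on $\sigma$. The two mixtures are therefore at total variation distance at most

$$\frac{4n^2}B+n2^{-H}\le\frac12.$$

Every test of $\sigma$ consequently errs with probability at least $\frac14$ on some member. The two possible gradient functions are at $\zeta$-distance at least $G$, since the states off the hub have mass at least $\frac12$. An estimate with error below $G/2$ would identify $\sigma$, which proves the theorem. ∎
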